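# Smooth Generative Models: Boundary, Dimensionality, and Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models represent a distribution on a $d$-dimensional manifold as the image of uniform noise on a cube. A standard construction uses $d+1$ inputs, one of which selects a chart, and it has been suggested that this extra input is superfluous. We determine exactly when it is, for generators that are continuously differentiable on the closed cube. For a smooth positive density on a compact connected manifold, the least input dimension is $d$ if the boundary has at most two components, and $d+1$ otherwise. For example, any sequence of two-input networks converging to the uniform distribution on a disc with two holes has unbounded $C^2$ norm. When $d$ inputs suffice, the generator can be chosen so that almost every point has at most three preimages, whatever the dimension and topology. Two preimages suffice unless the manifold, or a component of its boundary, is a surface of nonzero Euler characteristic. In that case three are necessary.

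## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) and variational auto-encoders (Kingma and Welling, 2014) produce samples by applying a learned map to simple noise. Under the manifold hypothesis, the data lie on a manifold of dimension $d$, and one must decide how the input dimension $m$ should compare with $d$.

Dahal et al. (2022) use $m=d+1$. One coordinate selects a chart and the others generate a point in it. Wang et al. (2025) observe that this coordinate seems superfluous and suggest that a partition of unity might do its job. They obtain approximations for every $m\ge1$ by means of space-filling manifolds, which become more irregular as the error decreases.

If such irregularity is allowed, every input dimension works. We therefore ask about generators whose derivatives stay bounded as the error tends to zero. By compactness, this is a question about exact representation: *when is a distribution on a $d$-manifold a smooth image of the uniform distribution on the closed $d$-cube?*

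The difficulty lies at the faces of the cube. A smooth generator with $m=d$ cannot fold, because a fold creates infinite density. Each face therefore creates a jump in the density. That jump must either lie on the boundary of the manifold or be cancelled exactly by other faces.

In this work, we show that the answer depends on one integer. The extra input is necessary if and only if the manifold has at least three boundary components. Handles, curvature, orientability and the number of charts play no role.

We also study what replaces the extra input, namely overlap of the cube with itself. One might expect the overlap to grow with the dimension or with the topology. We prove that three sheets always suffice, and we characterize the manifolds for which two suffice. The construction superposes two tilings of the manifold and cross-glues their tiles until a single cube remains. A partition of unity then distributes the mass among the sheets, which makes the suggestion of Wang et al. precise.

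Section 2 gives definitions and earlier work, and Section 3 states the results. Section 4 contains examples. Section 5 reduces the theorems to six lemmas and is followed by a discussion. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Generative Models

Write $I=[0,1]$, let $\rho$ be the uniform distribution on $I^m$, and let $W_1$ denote the Wasserstein-1 distance. Smooth means $C^\infty$. Regularity is always understood up to the boundary of the domain.

**Assumption 2.1.** $\mathcal M\subset\mathbb R^D$ is a compact connected smooth $d$-manifold whose boundary is smooth and has $b\ge0$ components.

**Assumption 2.2.** $Q$ is a probability distribution on $\mathcal M$ with a strictly positive density $q\in C^k(\mathcal M)$, where $1\le k\le\infty$.

**Definition 2.3.** A *generator* of $Q$ is a $C^1$ map $G:I^m\to\mathbb R^D$ with $G_\sharp\rho=Q$. Its image is necessarily $\mathcal M$. When $m=d$, we write $J_G$ for its Jacobian and $n_G(y)$ for the number of preimages of $y$. The *overlap* of $G$ is the essential supremum of $n_G$.

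### 2.2 Sheets and Tilings

Let $X$ be a compact $d$-manifold with corners, possibly disconnected, and let $F:X\to\mathcal M$ be a smooth immersion. We call $F$ a *tiling* if it is injective on each component and $n_F=1$ almost everywhere. The *sheet* of $x\in X$ is the germ at $F(x)$ of the image of a small neighborhood of $x$.

**Definition 2.4.** $F$ is *balanced* if every sheet belongs to a family of sheets at the same point whose indicator functions sum to one almost everywhere near that point in $\mathcal M$.

A tiling is balanced. The property survives repeating a component or cutting $X$ along a hypersurface. It is akin to the switch conditions for train tracks and branched surfaces.

### 2.3 Existing Work

Approximation from low-dimensional noise was studied by Bailey and Telgarsky (2018), Yang et al. (2022) and Wang et al. (2025). These constructions do not keep derivatives bounded. The exact transport of Dahal et al. (2022) has $d+1$ inputs and is piecewise Hölder continuous, with jumps between charts. Statistical analyses often assume that a smooth generator exists (Schreuder et al., 2021; Chae et al., 2023), or use a mixture of generators (Tang and Yang, 2023).

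The closest geometric result is due to Katok (1979). It gives a continuous measure-preserving map from the closed ball onto a compact connected manifold that is a smooth embedding on the open ball. Beltrán et al. (2023) construct explicit measure-preserving maps from the cube to spheres and projective spaces. Neither result controls derivatives at the boundary of the input domain. By Theorem 3.1, such control is impossible in general.

We use two published tools.

**Lemma 2.5** (Disc theorem; Palais, 1960; Hirsch, 1976, Chapter 8). *Let $O$ be a connected manifold without boundary, of dimension $d\ge2$. Let $e_1,\dots,e_r$ and $e'_1,\dots,e'_r$ be smooth embeddings $I^d\to O$, each family having disjoint images. If $O$ is orientable, assume that $e_i$ and $e_i'$ induce the same orientation for each $i$. Then some compactly supported diffeomorphism $h$ of $O$ satisfies $h\circ e_i'=e_i$ for all $i$.*

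The theorem is usually stated for balls. It applies to cubes because an embedding of a cube extends to a slightly larger smooth convex body.

**Lemma 2.6** (Haxell, 2001). *Suppose the vertices of a finite graph of maximum degree at most $\Delta\ge1$ are partitioned into classes of size at least $2\Delta$. Then there is an independent set with one vertex in each class.*

## 3 Main Theory

Assumptions 2.1 and 2.2 hold throughout. Define
$$
m^*(\mathcal M)=\begin{cases}d,& b\le2,\\ d+1,& b\ge3.\end{cases}
$$

**Theorem 3.1** (Minimal Input Dimension). *If $m\ge m^*(\mathcal M)$, then $Q$ has a $C^k$ generator on $I^m$. If $m<m^*(\mathcal M)$, then $Q$ has no $C^1$ generator on $I^m$.*

The threshold is thus independent of the density, and it is the same for every order of smoothness from $C^1$ to $C^\infty$.

We next consider overlap. Call $\mathcal M$ *exceptional* if $\mathcal M$, or some component of $\partial\mathcal M$, is a surface with Euler characteristic $\chi\ne0$. This can happen only for $d=2$ or $d=3$.

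**Theorem 3.2** (Overlap of Generators). *Let $m=d\ge2$ and $b\le2$.*

1. *If $\mathcal M$ is not exceptional, then $Q$ has a $C^k$ generator with $n_G=2$ almost everywhere and*
$$q(G(z))\,J_G(z)=2\qquad\text{for all }z\in I^d.$$
2. *If $\mathcal M$ is exceptional, then $Q$ has a $C^k$ generator of overlap at most three, and every $C^2$ generator has overlap at least three.*

In the first case, a sample determines its input up to one fair bit. Its likelihood is given by a single Jacobian, as for a normalizing flow.

Theorem 3.1 has the following consequence for networks.

**Corollary 3.3.** *If $q$ is smooth, the following are equivalent.*

1. $m\ge m^*(\mathcal M)$.
2. *There are one-hidden-layer $\tanh$ networks $g_j:I^m\to\mathbb R^D$ with $W_1(g_{j\sharp}\rho,Q)\to0$ and $\sup_j\|g_j\|_{C^r}<\infty$ for every $r$.*
3. *There are maps $g_j:I^m\to\mathbb R^D$ with $W_1(g_{j\sharp}\rho,Q)\to0$ and $\sup_j\|g_j\|_{C^2}<\infty$.*

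Finally, the dimension-free bound in Theorem 3.2 relies on the corners of the cube. It fails for a round input domain.

**Proposition 3.4.** *Let $\mathcal M$ be a $d$-torus. Every $C^1$ map pushing the uniform distribution on the closed $d$-ball to $Q$ has overlap at least $(d+1)/2$.*

## 4 Examples

The table lists the consequences for smooth positive densities and smooth generators.

| Manifold | $m^*$ | Least overlap at $m=d$ |
|---|---|---|
| Cylinder, Möbius band, torus, Klein bottle | 2 | 1 |
| Any other surface with $b\le2$, such as the sphere or disc | 2 | 3 |
| Disc with two or more holes | 3 | no generator |
| Solid ball or spherical shell in $\mathbb R^3$ | 3 | 3 |
| Closed manifold with $d\ge3$, or ball with $d\ge4$ | $d$ | at most 2 |
| Ball in $\mathbb R^d$, $d\ge2$, with two or more round cavities | $d+1$ | no generator |

The first row follows by applying Lemma 5.1 below to the usual fundamental square. The first three rows settle all surfaces. The cylinder used in the simulations of Wang et al. (2025) is a borderline case: removing one small disc from it raises $m^*$ from two to three.

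The obstruction concerns differentiability. Choose collar coordinates near $\partial\mathcal M$ in which the density does not depend on the normal coordinate. The double of $\mathcal M$ is then a closed manifold with a smooth positive density. Composing its generator with the folding map gives a Lipschitz transport from $I^d$ to $Q$, for every $b$.

## 5 Sketch of the Proof

### 5.1 Sketch Proof of Theorem 3.1

Unused inputs can be ignored, so there are three cases.

#### 5.1.1 Case 1: $m=d$ and $b\le2$

The first lemma removes the density from the problem.

**Lemma 5.1.** *If $F:I^d\to\mathcal M$ is balanced, there is a $C^k$ diffeomorphism $T$ of $I^d$ such that $G=F\circ T$ is a generator. If $n_F$ equals a constant $n$ almost everywhere, one can arrange $(q\circ G)J_G=n$.*

For $d=1$, apply it to the arc-length parametrization. For $d\ge2$, we assemble a balanced cube from surfaces.

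A *system* is a balanced immersion $F:S\times I^{d-2}\to\mathcal M$, where the *base* $S$ is a compact surface, possibly disconnected or with corners. We also allow the fiber $I^{d-2}$ to be reglued by a reflection across arcs of $S$. These arcs will stay away from all our modifications, and the resulting bundle is a product when $S$ is a square.

A *band* is a smooth embedding $\beta:[-1,1]\times I\to S$ that avoids the corners and satisfies $\beta^{-1}(\partial S)=[-1,1]\times\{0,1\}$. We use the following terms.

- Its *core* is $\beta(\{0\}\times I)$, and its *box* is the map $F\circ(\beta\times\mathrm{id})$.
- A *sub-band* is its restriction to some $[s,s']\times I$, affinely reparametrized.
- To *flip* it is to replace $\beta(s,u)$ by $\beta(s,1-u)$.
- A family of disjoint bands is *complete* if it meets every component of $S$ and its cores cut $S$ into topological discs.

To *switch* two disjoint bands, cut along both cores and glue the left half of each to the right half of the other. This is the classical cross-gluing of sheets of a Riemann surface, and it preserves $\chi(S)$. If the two boxes coincide as maps, then $F$ induces a system on the new base with exactly the same sheets.

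**Lemma 5.2.** *Let $\mathcal M'$ be a compact connected manifold of dimension $d\ge2$. There are systems $F_j:S_j\times I^{d-2}\to\mathcal M'$, $j=1,2$, whose bases have no corners, such that:*

1. $\chi(S_1)+\chi(S_2)=0$.
2. *Almost everywhere $n_{F_1}=n_{F_2}=1$, except that $n_{F_2}\in\{1,2\}$ when $d=2$ and $\chi(\mathcal M')\ne0$.*
3. *Each $S_j$ has a complete family of bands whose boxes are embeddings with disjoint images. One component of $S_j$ is an annulus $\mathbb S^1\times I$ whose only band is a sector $\sigma\times I$, where $\sigma$ is an arc.*
4. *Each component of $\partial\mathcal M'$ has a nonempty open subset that meets none of these boxes.*

The first condition is what allows the pieces to be joined.

**Lemma 5.3.** *Let $S$ have $\chi(S)=0$ and a complete family of bands. There is a list of switches between disjoint sub-bands that makes $S$ connected and leaves an unused sub-band with nonseparating core. Both conclusions survive flipping any of the sub-bands.*

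The disc theorem lets us move the second system until the paired boxes coincide. The switches then produce an annulus or Möbius band, which we cut into a square. Boundary collars are covered by the same construction in dimension $d-1$.

**Lemma 5.4.** *If $d\ge2$ and $b\le2$, there is a balanced immersion $F:I^d\to\mathcal M$ with $n_F\le3$ almost everywhere. If $\mathcal M$ is not exceptional, one can take $n_F=2$ almost everywhere.*

Lemmas 5.1 and 5.4 complete this case.

#### 5.1.2 Case 2: $m=d+1$ and $b\ge3$

We remove the boundary using the principle behind Archimedes' projection of a sphere onto its axis. Let $\tau$ be smooth on $\mathcal M$, positive in the interior, and equal to a collar coordinate $t$ near $\partial\mathcal M$. Set
$$\mathcal N=\{(y,u)\in\mathcal M\times\mathbb R^2:\ |u|^2=\tau(y)\}.$$
Over a collar with coordinates $(y',t)$, the pair $(y',u)$ parametrizes $\mathcal N$. Hence $\mathcal N$ is a closed connected $(d+1)$-manifold.

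Draw $y$ from $Q$, and draw $u$ uniformly from its circle. If $Q=f(y',t)\,dy'\,dt$ on the collar, the resulting distribution there is $\pi^{-1}f(y',|u|^2)\,dy'\,du$. It therefore has a positive $C^k$ density on all of $\mathcal N$. Apply Case 1 to $\mathcal N$ and project to $\mathcal M$.

#### 5.1.3 Case 3: $m<m^*(\mathcal M)$

If $m<d$, a $C^1$ image of $I^m$ has zero volume. For $m=d$, we use the following lemma. A *facet* is a closed $(d-1)$-dimensional face of the cube.

**Lemma 5.5.** *Let $G:I^d\to\mathcal M$ be a generator. Then $G$ is an immersion, and $w=1/((q\circ G)J_G)$ satisfies*
$$\sum_{G(z)=y}w(z)=1\qquad\text{for all }y\in\mathcal M\setminus G(\partial I^d).\tag{1}$$
*If a point in the relative interior of a facet maps to $\partial\mathcal M$, then the whole facet does.*

Interior points of the cube map to the interior of $\mathcal M$. Faces of codimension at least two have images of zero $(d-1)$-volume. Each component of $\partial\mathcal M$ therefore contains the image of a whole facet.

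Two adjacent facets cannot both map into $\partial\mathcal M$, since $dG$ would have rank at most $d-1$ on their intersection. So at most two facets map into $\partial\mathcal M$, and $b\le2$. ∎

### 5.2 Sketch Proof of Theorem 3.2

The existence statements follow from Lemmas 5.1 and 5.4. For the lower bound, let $G$ be a $C^2$ generator of overlap at most two.

Put $w_0=\min w>0$. By (1), on a dense subset of the cube, either $n_G(G(z))=1$ and $w(z)=1$, or $n_G(G(z))=2$ and $w(z)\le1-w_0$. Since $w$ is continuous and the cube is connected, only one alternative occurs. Thus $n_G$ equals a constant $n$ off $G(\partial I^d)$.

**Lemma 5.6.** *Suppose a $C^2$ immersion of $p\ge1$ disjoint closed squares into a compact surface $Y$ is $n$-to-one almost everywhere. Then $n|\chi(Y)|<p$.*

If $d=2$, this gives $\chi(\mathcal M)=0$.

If $d=3$, let $Y$ be a boundary component, and let $p\in\{1,2\}$ be the number of facets mapping into it. For almost every $y\in Y$, all preimages lie in the relative interiors of these facets. Each of their sheets is a full neighborhood of $y$ in $\mathcal M$, so there are exactly $n$ of them. Lemma 5.6 gives $|\chi(Y)|<p$. If $p=1$, then $\chi(Y)=0$. If $p=2$, then $Y=\partial\mathcal M$, so $\chi(Y)=2\chi(\mathcal M)$ is even and again vanishes.

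Hence $\mathcal M$ is not exceptional. ∎

## 6 Discussion

For smooth generators on a cube, the extra input dimension is needed precisely when the data manifold has three or more boundary components. In every other case it can be replaced by an overlap of at most three sheets.

Several questions remain open. First, for nonexceptional manifolds with $d\ge3$, we have not determined when the overlap can be lowered from two to one. Second, Corollary 3.3 rests on compactness and gives no rate for the growth of the $C^2$ norm below the threshold. Third, we have not estimated the derivatives of our generators in terms of the geometry of $\mathcal M$. We make no claim that training finds them.

## Appendix A. Additional Proof Details

### A.1 Proof of Lemma 5.1

The image of $F$ is open and closed, so $F$ is onto. Fix $y\in\mathcal M$, with preimages $x_1,\dots,x_r$. Choose a neighborhood $U$ of $y$ whose preimage is a disjoint union of neighborhoods $X_i\ni x_i$ on which $F$ is injective. After shrinking $U$, each $i$ belongs to an index set $A_i$ with $\sum_{j\in A_i}\mathbf 1_{F(X_j)}=1$ almost everywhere on $U$. Define
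$$w_U=r^{-1}\#\{i:j\in A_i\}\quad\text{on }X_j.$$
Then $w_U>0$, and its sum over almost every fiber above $U$ is one.

Take a smooth partition of unity $(\varphi_U)$ subordinate to finitely many such sets, and put $w=\sum_U(\varphi_U\circ F)w_U$. This function is smooth and positive, and it sums to one over almost every fiber. If $n_F=n$ almost everywhere, take $w=1/n$ instead. By the area formula, $F$ pushes the positive $C^k$ density $f=w\,(q\circ F)J_F$ to $Q$.

Let $f_i$ be the marginal density of the first $i$ coordinates, with $f_0=1$. The transformation of Rosenblatt (1952),
$$R_i(z)=\frac{\int_0^{z_i}f_i(z_1,\dots,z_{i-1},s)\,ds}{f_{i-1}(z_1,\dots,z_{i-1})},$$
is a triangular $C^k$ diffeomorphism of $I^d$ with Jacobian $f$. Take $T=R^{-1}$. Then $G_\sharp\rho=Q$ and $(q\circ G)J_G=1/(w\circ T)$. ∎

### A.2 Proof of Lemma 5.2

**Step 1: A tiling by thickened surfaces.** We claim that every compact manifold $Z$ of dimension $d\ge2$ has a tiling $F:\Sigma\times I^{d-2}\to Z$, where each component of the surface $\Sigma$ has nonempty smooth boundary.

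For $d=2$, cut each closed component along the boundary of a disc. For $d\ge3$, by induction it suffices to tile $Z$ by products $Y\times I$, with $Y$ compact and $\partial Y$ smooth or empty.

Choose a Morse function $f$ on $Z$. If $\partial Z\ne\emptyset$, require that $\partial Z$ be the set where $f$ is maximal and that it contain no critical point. For small $r$, the critical points have disjoint interior charts containing $\{|x|\le r\}$, in which
$$f=c+|u|^2-|v|^2,\qquad x=(u,v).$$
In each chart put $B=\{|x|\le r,\ |f-c|\le r^2/2\}$.

Divide the range of $f$ at the values $c\pm r^2/2$. Above each resulting interval, consider the closure of the part of $Z$ outside the sets $B$. There $f$ is a proper submersion. It is also a submersion on the lateral boundary, because its only critical values on $\{|x|=r\}$ are among $c\pm r^2$. Flowing along a vector field tangent to the lateral boundary, with $df=1$, identifies this region with a product $Y\times I$.

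It remains to tile $B$. Every ray from the origin meets $\partial B$ once. The faces of $B$ lie in $\{|x|=r\}$ and $\{f=c\pm r^2/2\}$. They are compact manifolds with smooth or empty boundary, and they are transverse to the rays. So the radial region between a face $Y$ and a small central sphere is a copy of $Y\times I$. The remaining small ball is tiled by a concentric cylinder $D^{d-1}\times I$ and the three radial regions outside its faces. This proves the claim.

**Step 2: Separating fibers.** Take such a tiling of $\mathcal M'$. We arrange that each boundary circle of $\Sigma$ has a marked point $s$, with the fibers $F(\{s\}\times I^{d-2})$ pairwise disjoint. For $d=2$, choose points with distinct images.

For $d\ge3$, suppose there are $r$ tiles, each $\Lambda$-bi-Lipschitz for a product metric. Put
$$\Delta=\big\lceil r(\Lambda^2\sqrt d+2)^{d-2}\big\rceil,$$
and choose $2\Delta$ candidate points on each boundary circle. Divide $I^{d-2}$ into cubes $C$ of side $1/N$. Form a graph on the pairs $(s,C)$, with $s$ a candidate, by joining two pairs when their sets $F(\{s\}\times C)$ meet.

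The preimage of one such set in any tile has diameter at most $\Lambda^2\sqrt d/N$. For large $N$, it meets the fiber of at most one candidate in that tile, and at most $(\Lambda^2\sqrt d+2)^{d-2}$ of the cubes. The degree is therefore at most $\Delta$.

Apply Lemma 2.6, with one class for each pair consisting of a boundary circle and a cube $C$. Regard the subdivided pieces as the tiles, and rename their total base $\Sigma$. The independent set provides the marks.

Let $H\subset\Sigma$ be a union of small closed half-discs around the marks. Then $F$ embeds $H\times I^{d-2}$. Since the marked fibers have dimension $d-2$, we can take $H$ so small that its image misses a nonempty open subset of each component of $\partial\mathcal M'$.

**Step 3: The two systems.** Choose collar annuli of $\partial\Sigma$ so thin that each has a sector band in the relative interior of $H$. Away from the collars, choose a subsurface $P$ with $\chi(P)=-2\chi(\Sigma)$. Take it to be a disjoint union of discs or of pairs of pants, and empty if $\chi(\Sigma)=0$.

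Cut $\Sigma$ along the inner collar circles and along $\partial P$. Call the result $S_1$, so that $\chi(S_1)=\chi(\Sigma)$. Add bands in the pieces other than the collars to obtain a complete family, pairwise disjoint as subsets of $\Sigma$.

The added bands lie in the interior of $\Sigma$ minus the sectors. This open set is connected within each component of $\Sigma$. By Lemma 2.5, a compactly supported diffeomorphism of it moves the added bands into $H$. Apply this diffeomorphism to the cutting circles and the bands. The resulting tiling $F_1$ satisfies (3) and (4).

Let $S_2=S_1\sqcup P$. If $d\ge3$, obtain $F_2$ by halving $P\times I^{d-2}$ along a fiber coordinate, which again gives a tiling. If $d=2$, cover $P$ twice. In that case $\chi(\Sigma)=\chi(\mathcal M')$, which gives (2). In both cases, equip the two copies of $P$ with disjoint sub-bands of its original bands. Finally,
$$\chi(S_1)+\chi(S_2)=2\chi(\Sigma)+\chi(P)=0.\qquad∎$$

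### A.3 Proof of Lemma 5.3

If every core in a component is separating, that component consists of discs glued along a tree, so it is a disc. Since $\chi(S)=0$, some component is not a disc. Hence some band has nonseparating core.

If there is another component, choose any band in it. Replace each of these two bands by three disjoint sub-bands, and switch the middle ones. The first component stays connected when cut, and each piece of the second is attached to it. So the number of components drops by one.

The outer sub-bands and the other bands again form a complete family. Indeed, they cut the surface into copies of the old discs and two rectangles. Repeat until the surface is connected. The first paragraph then supplies an unused band with nonseparating core. None of these arguments is affected by flips. ∎

### A.4 Proof of Lemma 5.4

Put $\ell=2$ if $\mathcal M$ is exceptional and $\ell=1$ otherwise. Say that a balanced immersion *splits* over an open set $O$ if the preimage of $O$ is the disjoint union of two open sets, called *layers*, such that:

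- the map is balanced on each layer;
- almost every point of $O$ has one preimage in the first layer, and between $1$ and $\ell$ in the second.

**Step 1: Realizing a list of switches.** Suppose a system splits over a connected open set $O\subset\operatorname{int}\mathcal M$. Suppose it contains the systems $F_1,F_2$ of Lemma 5.2, lying over $O$ in the first and second layers respectively. Consider finitely many pairs of embedded rectangles in its base, those in $S_1\sqcup S_2$ being sub-bands of the given bands. Assume that their boxes are embeddings into $O$, with disjoint images within each layer. We will make the paired boxes coincide.

First we arrange that each pair has one member in each layer. Cut the distinguished annulus of each $S_j$ into many parallel annuli. One of them takes the role of the original, with its bands narrowed accordingly. Call the others *connectors*. Give each connector two sector bands, both oriented along $\mathbb S^1$, over disjoint unused subarcs of $\sigma$.

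If two rectangles to be switched lie in the same layer, pair them instead with the two bands of a connector in the other layer. The two new switches have the effect of the original one, with a strip inserted at each seam.

Now flip rectangles as needed to match orientations. Lemma 2.5 gives a compactly supported diffeomorphism $h$ of $O$ that carries each paired box of the second layer to its partner. Replace $F$ by $h\circ F$ on the second layer. This changes $F$ only on a compact subset of that layer. The result is still a system and still splits over $O$. The switches can now be performed without changing any sheet.

**Step 2: The case $b=0$.** Apply Lemma 5.2 to $\mathcal M$, apply Lemma 5.3 to $S_1\sqcup S_2$, and use Step 1 with $O=\mathcal M$. We obtain a system with $2\le n_F\le1+\ell$ almost everywhere. Its base is connected, has nonempty smooth boundary, and has $\chi=0$. It is therefore an annulus or a Möbius band. Cutting along a nonseparating core gives a square, which proves this case.

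For the remaining cases, we record a property of the system before this last cut.

$(*)$ *Let $Y$ be a closed connected manifold of dimension $e\ge1$, and let $U\subset Y$ be nonempty and open. There is a balanced immersion $\Theta$ of an $I^{e-1}$-bundle over $\mathbb S^1$ into $Y$, with $2\le n_\Theta\le1+\ell(Y)$ almost everywhere, that splits outside a compact set $K\subset U$. Moreover, $\Theta$ embeds the part of the bundle over some arc into $U\setminus K$.*

For $e\ge2$, let $K$ be the union of the images of the switched boxes. The layers are intact outside $K$. View the annulus or Möbius band as an interval bundle in which the unused nonseparating core is a fiber. The box of that band and the switched boxes have images that are disjoint embedded cubes. By Lemma 2.5, a diffeomorphism of $Y$ moves them all into $U$. For $e=1$, take the double cover of the circle and let $K$ be a point. In every case the bundle is a product or is twisted by one reflection.

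**Step 3: Covering the collars.** Let $b\in\{1,2\}$. Choose disjoint collars $Y_i\times I$, $1\le i\le b$, with $Y_i\times\{0\}\subset\partial\mathcal M$. Let $\mathcal M'$ be the closure of their complement, which is diffeomorphic to $\mathcal M$.

Apply Lemma 5.2 to $\mathcal M'$, and let $U_i\times\{1\}$ be the open sets missed by its boxes. Take $\Theta_i$, $K_i$ and an arc $\sigma_i$ from $(*)$ for $Y_i$ and $U_i$. Note that $\ell(Y_i)\le\ell$. Cover the $i$th collar by $\Theta_i\times\mathrm{id}_I$. Its domain is an $I^{d-2}$-bundle over the annulus $A_i=\mathbb S^1\times I$, whose second coordinate is the collar coordinate.

These maps, together with $F_1$ and $F_2$, form a system with $2\le n_F\le1+\ell$ almost everywhere. To check balance along $Y_i\times\{1\}$, combine a local tiling on the collar side with one on the $\mathcal M'$ side. For the same reason, the system splits over
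$$O=\operatorname{int}\mathcal M\setminus\bigcup_i(K_i\times I).$$
This set is connected, because each of its collar points is joined to $\mathcal M'$ by a vertical segment. It contains the boxes from Lemma 5.2.

Fix an interior point $s_i$ of $\sigma_i$ and a small $\delta>0$. In $A_i$, take half-rings centered at $(s_i,1)$:

- $e_i$, with radii in $[\delta,2\delta]$;
- $a_i$, with radii in $[3\delta,4\delta]$.

In polar coordinates these are bands, with both ends of each core on the top circle. Parametrize $a_1$ inward and $a_2$ outward. In $A_1$, also take a quarter-ring $c$ with radii in $[5\delta,6\delta]$, running from the vertical line $\{s_1\}\times I$ to the top circle.

The boxes of these rectangles are disjoint embeddings into the sets $(U_i\setminus K_i)\times(0,1]$. Each lies in a single layer, and all are disjoint from the earlier boxes. Step 1 therefore applies to them.

**Step 4: Joining the pieces.** We list the operations on the base. Step 1 is applied once, to all the pairs in the list, before any operation is performed.

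First use Lemma 5.3 to turn $S_1\sqcup S_2$ into a connected surface with an unused band $\beta$ whose core is nonseparating.

If $b=1$, switch $\beta$ with $e_1$. The base becomes connected, with nonempty smooth boundary and $\chi=0$. Cut it into a square as in Step 2.

If $b=2$, proceed as follows.

1. Switch $a_1$ with $a_2$. The outer parts of $A_1$ and $A_2$ join into a pair of pants. The inner half-discs join into a disc containing $e_1$ and $e_2$.
2. Cut the pair of pants along the arc that rises vertically from $(s_1,0)$, crosses the seam along the middle line of the bands, and descends to $(s_2,0)$. If a connector was used, the arc follows its middle line too. The result is connected and has four corners, and $\chi$ has increased by one.
3. The rectangle $c$ is now a band. Its core joins two different boundary components, so it is nonseparating. Switch $c$ with $e_1$, which attaches the disc.
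4. Switch $\beta$ with $e_2$, which attaches the remaining component.

The final base is connected, has $\chi=1$, and has nonempty boundary with exactly four corners. It is therefore diffeomorphic to a square. The bundle over it is trivial, so the domain is $I^d$. Each operation preserves balance and the almost-everywhere values of $n_F$. ∎

### A.5 Proof of Lemma 5.5

Suppose $J_G(z)=0$. The points of the cube within distance $r$ of $z$ have mass at least $cr^d$. By the area formula, their image has volume $o(r^d)$. This contradicts the boundedness of $q$, so $G$ is an immersion. The area formula gives (1) almost everywhere, and continuity extends it to all $y\notin G(\partial I^d)$.

The last assertion is trivial for $d=1$, so let $d\ge2$. Call a point $z$ of a facet *generic* if $G(z)$ is not in the image of any face of codimension at least two. Generic points are dense in each facet, because $G$ is locally bi-Lipschitz.

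Let $z$ be generic, with $y=G(z)\in\operatorname{int}\mathcal M$. At each preimage $z_i$ of $y$, the differential maps the tangent cone of the cube onto a set $C_i\subset T_y\mathcal M$ that is a half-space or the whole space. Let $v$ lie on none of the bounding hyperplanes. In a chart, apply (1) at $y+sv$ and let $s\downarrow0$. This gives
$$\sum_iw(z_i)\mathbf 1_{C_i}(v)=1.$$
Let $C$ be the half-space belonging to $z$. The sum does not jump across $\partial C$, and all weights are positive. So $-C$ also occurs among the $C_i$. That is, another facet point has the same image as $z$ and the opposite inward normal.

Now let $z$ be in the relative interior of a facet $A$, with $G(z)\in\partial\mathcal M$. Since $G$ maps into $\mathcal M$, the inward unit normal of this sheet is the inward unit normal $\nu$ of $\partial\mathcal M$.

Suppose that points of $A$ with images in $\operatorname{int}\mathcal M$ accumulate at $z$. Then generic such points $z_j$ converge to $z$. Let $z_j'$ be their partners with opposite normals. Along a subsequence, the $z'_j$ lie in one facet and converge to a point $z'$ with $G(z')=G(z)$. The inward normal of that facet at $z'$ is $-\nu$.

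Thus $dG$ maps the tangent cone of the cube at $z'$ into $\{\langle v,\nu\rangle\le0\}$. It also maps this cone into $\{\langle v,\nu\rangle\ge0\}$, because $G$ maps into $\mathcal M$. The cone has nonempty interior, so this contradicts the invertibility of $dG$.

Hence $G^{-1}(\partial\mathcal M)$ is both open and closed in the relative interior of $A$. The assertion follows. ∎

### A.6 Proof of Lemma 5.6

Let $G:X\to Y$ be the immersion, and give $X$ the pullback metric. Write $\nu$ for the image of the inward unit normal along $\partial X$, and $\nu_Y$ for the inward unit normal along $\partial Y$. For a smooth vector field $V$ on $Y$, the area formula and the divergence theorem give
$$\int_{\partial X}\langle V\circ G,\nu\rangle\,ds=-n\int_Y\operatorname{div}V=n\int_{\partial Y}\langle V,\nu_Y\rangle\,ds.\tag{2}$$
The outer terms define the same vector measure, so they agree for all bounded Borel $V$.

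The set $G(\partial X)\cup\partial Y$ is a finite union of embedded $C^2$ arcs. At a nonisolated intersection point, two such arcs have the same tangent line and curvature vector. Indeed, they are locally graphs whose difference has accumulating zeros, so its first two derivatives vanish there. The isolated intersection points are countable.

There is therefore a bounded Borel field $V$ that equals the curvature vector almost everywhere on every arc. By (2), the total geodesic curvature of the sides of $X$ is $n$ times that of $\partial Y$. The total Gaussian curvature of $X$ is likewise $n$ times that of $Y$.

Apply the Gauss–Bonnet formula to $Y$ and to each square. It holds for $C^2$ immersions by smooth approximation. If $\theta_1,\dots,\theta_{4p}$ are the interior angles, we obtain
$$2\pi n\chi(Y)+\sum_{i=1}^{4p}(\pi-\theta_i)=2\pi p.$$
Since $dG$ is invertible at the corners, $0<\theta_i<\pi$. The sum thus lies strictly between $0$ and $4\pi p$, and $n|\chi(Y)|<p$. ∎

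### A.7 Proof of Corollary 3.3

Assume (1), and extend a smooth generator $G$ to $\mathbb R^m$. By Hornik (1991, Theorem 3), one-hidden-layer networks with a bounded, nonconstant $C^j$ activation approximate every $C^j$ function in the $C^j$ norm on compact sets. Choose $\tanh$ networks with $\|g_j-G\|_{C^j(I^m)}\le1/j$. They are bounded in every $C^r$. Coupling through a common input gives $W_1(g_{j\sharp}\rho,Q)\le\|g_j-G\|_\infty\to0$. This proves (2), which implies (3).

Assume (3). By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a map $G$, and $G_\sharp\rho=Q$. Theorem 3.1 gives (1). ∎

### A.8 Proof of Proposition 3.4

As in A.5, the map is an immersion, and it is onto. Identify $\mathcal M$ with $\mathbb R^d/\mathbb Z^d$ and lift the map to $\mathbb R^d$. The integer translates of its compact image cover $\mathbb R^d$.

Lebesgue's covering theorem states that if finitely many closed sets cover a $d$-cube and none meets two opposite facets, then $d+1$ of them share a point. Applied to a large cube, it gives a point $y\in\mathcal M$ with at least $d+1$ preimages.

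The tangent cone of each sheet at $y$ is a half-space or the whole space. For generic $v$, each cone contains $v$ or $-v$ in its interior. For one choice of sign and small $s>0$, the point $y\pm sv$ is therefore interior to at least $(d+1)/2$ sheets. ∎
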